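# On Which Distributions Does ResNet Go Beyond Two Layers?

Claude

*Autonomous unpublished manuscript*

**Abstract**

On which data can a three-layer ResNet efficiently learn a function that no two-layer network of moderate size can represent? Allen-Zhu and Li proved that SGD on ResNet learns targets $\mathcal F+\alpha\mathcal G(\mathcal F)$ under *every* input distribution. Their lower bound concerns kernels on particular distributions, and they left open a separation from two-layer networks.

We prove this separation on every distribution with enough entropy, and we determine how much entropy is enough. Suppose no ball of radius $1/\mathsf{poly}(d)$ has mass above $e^{-h}$. Fix $\ell\ge2$ and let $h\ge d^{1/\ell}\ln^2d$. Then there is a target, with $\mathcal F$ of degree $\ell$, that ResNet learns to risk $\alpha^{3.9}$ in polynomial time, while two-layer networks need width or weights
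$$\exp\big(\widetilde\Omega(\min\{h,\ h^\ell/d\})\big)$$
to get below risk $0.9\alpha^2$. We construct distributions that match this exponent up to logarithmic factors, so the threshold for degree $\ell$ is $h=\widetilde\Theta(d^{1/\ell})$.

For the whole concept class, we show that an entropy bound guarantees a separation within a polynomial budget exactly when $h=d^{\Omega(1)}$.

## 1 Introduction

An explanation of why depth helps should apply to data that has no simple model. For upper bounds, Allen-Zhu and Li [1] gave such an explanation. They showed that a three-layer residual network (ResNet), trained by stochastic gradient descent (SGD), learns a base signal $\mathcal F$ and uses it to learn a weaker composite signal $\alpha\mathcal G(\mathcal F)$. Their theorem assumes nothing about the input distribution.

The accompanying lower bounds are narrower in two ways. They apply to linear methods, and a separation from two-layer networks is listed as an open direction [1, Section 8.1]. They also require a block of input coordinates to be uniform on a Boolean cube. Footnote 7 of [1] observes that some assumption is necessary, since every method succeeds on data of constant dimension. This leaves out almost all the distributions that the upper bound covers.

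Many depth separations are known. They hold for radial distributions [9], products of spheres [7], the Boolean cube [13], distributions built from well-separated points [21], Gaussians [6], and certain product distributions [8]. Safran [19] separates all adjacent fixed depths. In several works the deeper network is also trained efficiently [15, 17, 18, 20]. Some of these lower bounds allow unrestricted weights, which ours does not. To our knowledge, however, each is proved for a specific distribution or a structured family. The recent distribution-free separation of Barzilai [4] has a worst-case lower bound, against fixed features. So we ask:

*On which input distributions does ResNet efficiently learn something that two-layer networks cannot represent?*

We show that no symmetry, independence or density is needed. It is enough that the data is not concentrated on few small balls. We also find the optimal trade-off between this entropy, the degree of the base signal, and the size of the two-layer network.

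**Roadmap.** Sections 2 and 3 describe the lower bound and the matching constructions. Sections 4 and 5 fix the notation and the concept class. Sections 6 and 7 give formal statements and proof overviews. The appendix contains all proofs.

## 2 Negative Result: The Limitation of Two-Layer Networks

Inputs lie on the unit sphere of $\mathbb R^d$. A distribution $\mathcal D$ is **$(r,h)$-spread** if every closed ball of radius $r$ has mass at most $e^{-h}$. We call $h$ the entropy and $r$ the scale.

The hard distributions of [1], with $d_1$ uniform coordinates, are $(\frac1{2\sqrt d},d_1\ln2)$-spread. If some $n$-dimensional orthogonal projection of the input has density at most $d^{cn}$, then the distribution is $(d^{-c}/6,n)$-spread.

We consider the targets of [1],
$$\mathcal H(x)=\mathcal F(x)+\alpha\,\mathcal G(\mathcal F(x)).\tag{2.1}$$
Our hard targets satisfy $\mathbb E\,\mathcal G(\mathcal F(x))^2=1$. Thus predicting $\mathcal F$ alone has squared risk exactly $\alpha^2$.

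**Theorem 1** (two layers, sketched). *Fix $\ell\ge2$. Let $d$ be large, $r=1/\mathsf{poly}(d)$ and $h\ge d^{1/\ell}\ln^2d$. For every $(r,h)$-spread distribution there is a scalar target (2.1), with $\mathcal F$ a polynomial of degree $\ell$ and $\alpha=1/\mathsf{poly}(d)$, such that:*

- *SGD on three-layer ResNet reaches risk $\alpha^{3.9}$ with $\mathsf{poly}(d)$ time and samples;*
- *every two-layer ReLU network with risk below $0.9\alpha^2$ has width or weights at least $\exp(\widetilde\Omega(\min\{h,h^\ell/d\}))$.*

The first item is an application of [1]. Our work is to prove the second for a target to which [1] applies.

### 2.1 Our Contributions

**A hard target that is also learnable.** The ResNet guarantee requires $\mathcal F$ to have low complexity, so we cannot use an arbitrary hash function of the data. We use a random polynomial of constant degree. The difficulty is that the data may satisfy many polynomial relations, exactly or approximately. These can turn a nonlinear function into a linear one. We show that entropy alone limits such relations.

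**Other additive models.** The proof uses only that a neuron has few parameters. After increasing $\ell$, it applies to sums of any bounded functions with a fixed polynomial number of parameters each. This includes two-layer networks on top of an arbitrary feature map of polynomial dimension, even one designed for $\mathcal D$. The lower bound concerns representation, so it holds for every training algorithm and sample size.

**The constant in the exponent.** With twice the degree, the sum of the output weights of normalized neurons must exceed $e^{0.49h}$. The constant cannot be raised above $1/2$ (Remark 6.1).

## 3 Positive Results

### 3.1 The Exponent Is Optimal

The term $h^\ell/d$ in Theorem 1 comes from a union bound. Nevertheless it is the right answer.

**Theorem 2** (fixed degree, sketched). *Fix $\ell$ and a polynomial budget for the complexity and inverse accuracy. For every $1\le h\le d/20$ there is a $(1/4,h)$-spread distribution on which all scalar targets (2.1) with $\deg\mathcal F\le\ell$ have two-layer approximations of width and weights $\mathsf{poly}(d)\cdot\exp(\widetilde O(\min\{h,h^\ell/d\}))$.*

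For example, a quadratic base signal gives a superpolynomial separation on every distribution of entropy $\sqrt d\ln^2d$. On some distribution of entropy $\sqrt d$, it gives none.

### 3.2 Collapse of the Whole Concept Class

The class of [1] also allows many outputs and non-polynomial activations. These do not remove the need for polynomial entropy.

**Theorem 3** (whole class, sketched). *For every constant $a\ge1$ there is a $(1/4,d^{\Omega(1/a)})$-spread distribution on which every target of complexity $d^a$ is approximated to risk $d^{-4a}$ by a two-layer network of width and weights $d^{O(a)}$.*

**Interpretation.** Entropy $d^{\Omega(1)}$ always gives a separation within a polynomial budget. For any polynomial budget, entropy $d^{o(1)}$ can fail to give one. More precisely, the budget that guarantees a separation at entropy $h$ is $d^{\Theta(\log d/\log h)}$ (Corollary 7.1).

## 4 Notations

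Throughout, $d\ge2$ and $0<r\le1/4$. For vectors and tensors, $\|\cdot\|$ is the Euclidean norm. For functions, norms and inner products are in $L^2(\mathcal D)$. The risk of $f$ is $\|f-\mathcal H\|^2$. In formal statements and proofs, $O(\cdot)$ hides absolute constants. A tilde also hides logarithmic factors.

Let $\sigma(t)=\max\{t,0\}$ and $\Phi_J(x)=(x,1)^{\otimes J}$. On the unit ball, $\Phi_J$ has Lipschitz constant at most $J2^{(J-1)/2}\le3^{J-1}$.

**Dictionaries.** A *dictionary with $P$ parameters* is a set $\mathcal U$ of $[-1,1]$-valued functions that has, for every $\varepsilon\in(0,1]$, an $\varepsilon$-net in $L^1(\mathcal D)$ of at most $(3/\varepsilon)^P$ such functions. We write
$$\|f\|_{\mathcal U}=\inf\Big\{\sum_i|a_i| : f=\sum_ia_iu_i,\ u_i\in\mathcal U\Big\}.$$

*Example* 4.1. The neurons $\sigma(\langle w,(x,1)\rangle)/\sqrt2$ with $\|w\|=1$ form a dictionary with $P=d+1$. A two-layer ReLU network of width $m$ with weights bounded by $W$ has $\|f\|_{\mathcal U}\le\sqrt{2d+2}\,mW^2$.

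More generally, a $[-1,1]$-valued class of pseudo-dimension $p\ge1$ has nets of size $e(p+1)(4e/\varepsilon)^p$ [11], so it has $O(p)$ parameters. This covers sigmoid and threshold neurons with unrestricted inner weights.

## 5 Concept Class

We use Concept 2 of [1], the more general of its two classes. A *unit* is a function
$$z\mapsto\varphi\Big(\frac{\langle w_1,(z,1)\rangle}{\|(z,1)\|}\Big)\langle w_2,(z,1)\rangle ,$$
where $w_1,w_2$ are unit vectors and $\varphi(t)=\sum_ic_it^i$ has only constant and odd terms. For a large absolute constant $C^*$, its complexities are
$$\mathfrak C_{\mathfrak s}=C^*\sum_i(i+1)|c_i|,\qquad \mathfrak C_\varepsilon=\sum_i\Big((C^*)^i+\big(C^*\sqrt{\log(1/\varepsilon)/i}\big)^i\Big)|c_i|.$$

**Concept.** *A target is a function (2.1) with $\alpha\in(0,1)$, where each coordinate of $\mathcal F:\mathbb R^d\to\mathbb R^k$ is a sum of $p_{\mathcal F}$ units and each coordinate of $\mathcal G:\mathbb R^k\to\mathbb R^k$ is a sum of $p_{\mathcal G}$ units.*

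The complexities of $\mathcal F$ and $\mathcal G$ are the maxima over their units. The target has **size** at most $C$ if $k,p_{\mathcal F},p_{\mathcal G},\mathfrak C_{\mathfrak s}(\mathcal F),\mathfrak C_{\mathfrak s}(\mathcal G)\le C$. We need the following case of the learning theorem.

**Fact 5.1** ([1, Theorem 1]). *Let $k=p_{\mathcal G}=1$, let $|\mathcal F|\le\mathfrak B$ on the data, and let the labels be $\mathcal H(x)$. Suppose $\alpha\le\widetilde\Theta(1/\mathfrak C_{\mathfrak s}(\mathcal G))$ and*
$$\widetilde\Theta\big(\alpha^4\mathfrak C_{\mathfrak s}(\mathcal G)^4(1+\mathfrak B)^2\big)\le\delta\le1 .$$
*Run SGD, with the initialization and step sizes of [1], on a three-layer ReLU ResNet of width $\mathsf{poly}(\mathfrak C_\alpha(\mathcal F),\mathfrak C_\alpha(\mathcal G),p_{\mathcal F},1/\alpha)$ for $\widetilde\Theta((p_{\mathcal F}\mathfrak C_{\mathfrak s}(\mathcal F)/\delta)^2)$ steps. For every distribution, with high probability the average risk of the iterates is $O(\delta)$.*

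## 6 Overview of Theorem 1

Fix an $(r,h)$-spread distribution $\mathcal D$ and a dictionary $\mathcal U$ with an integer number $P>d$ of parameters. Put $L=\ln(P/r)$, so $e^L\ge12$. The sphere is covered by $(3/r)^d$ balls of radius $r$, so $h\le dL$.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $\ell\ge2$, and suppose that one of these conditions holds.*

*(a) The number*
$$\lambda=\frac h{K\ell}\min\Big\{1,\ \frac1P\Big(\frac h{K\ell^4L^2}\Big)^{\ell-1}\Big\}$$
*is at least $K\ell L$. In this case put $\Lambda=e^\lambda$ and $\alpha_0=e^{-\lambda}$.*

*(b) $\ell$ is even and $h\ge K\ell^3L^2P^{2/\ell}$. In this case put $\Lambda=e^{0.49h}$ and $\alpha_0=e^{-h/1000}$.*

*Then there are a polynomial $\mathcal F$ of degree at most $\ell$ and a function $\mathcal G(z)=\nu(1+z^2)^{-3/2}$, with $\|\mathcal G(\mathcal F)\|=1$, such that for every $\alpha\in[\alpha_0,1)$:*

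- *$\mathcal H=\mathcal F+\alpha\mathcal G(\mathcal F)$ is a target of size $e^{O(\ell L)}$, with $k=p_{\mathcal G}=1$ and $\mathfrak C_\alpha(\mathcal F),\mathfrak C_\alpha(\mathcal G)\le e^{O(\ell L)}/\alpha$;*
- *every $f$ with $\|f\|_{\mathcal U}\le\Lambda$ has $\|f-\mathcal H\|^2\ge0.9\alpha^2$.*

The constants in $O(\ell L)$ do not depend on $K$. So we may take $\alpha=e^{-K'\ell L}$ for a large constant $K'$, and then take $K$ much larger than $K'$. Fact 5.1 gives risk $\alpha^4e^{O(\ell L)}\,\mathsf{polylog}(1/\alpha)\le\alpha^{3.9}$ in time $e^{O(\ell L)}$. With $P=d+1$ and constant $\ell$, part (a) is the statement in Section 2.

*Remark* 6.1. On the Boolean cube we can take $h=d\ln2$. The Fourier coefficients of any $\mathcal H$ have absolute sum at most $2^{d/2}\|\mathcal H\|$. Each parity is a two-layer ReLU network of norm $\mathsf{poly}(d)$, by Fact A.3. So norm $e^{h/2}\mathsf{poly}(d)\|\mathcal H\|$ always suffices there, and $0.49$ cannot be replaced by a constant above $1/2$.

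*Remark* 6.2. Only part of the data needs to be spread. Suppose no family of at most $e^h$ balls of radius $r$ covers mass $1-\theta$. Repeatedly remove a ball that contains more than $e^{-h}$ of not yet removed mass. What remains has mass above $\theta$ and, once normalized, is $(r,h-\ln\frac1\theta)$-spread. Applying Theorem 1 to it gives risk at least $0.9\theta\alpha^2$ under $\mathcal D$. Fact 5.1 is unaffected.

### 6.1 Proof Overview

The first step shows that a low-dimensional subspace cannot come close to $\Phi_J(x)$ for many well-separated points $x$.

**Lemma 6.3** (covering). *Let $n,J,s\ge1$ be integers, $\rho\in(0,1]$ and $\delta=(\rho/(50n))^J$. For every subspace $V$ of dimension at most $s$, the set*
$$\{x\in\mathbb R^n:\|x\|\le1,\ \operatorname{dist}(\Phi_J(x),V)\le\delta\}$$
*is covered by $\exp(54Js^{1/J}\ln^2(1/\delta))$ balls of radius $\rho$.*

Over finite fields, and with exact membership in $V$, such statements are known as bounds on Hilbert functions and degree closures [10, 12, 16]. Their connection with shattering appears in [14]. We need a real version that tolerates a polynomially small error, because $1/\delta$ controls the size of the target. We obtain it from the counting argument of Alon, Ben-David, Cesa-Bianchi and Haussler [2].

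The second step shows that each summand of $\sum_i\Phi_\ell(x_i)$ contributes fresh entropy.

**Lemma 6.4** (anti-concentration). *Let $x_1,\dots,x_t\sim\mathcal D$ be independent, where $t\ge1$. The bound*
$$\sup_T\ \Pr\Big[\Big\|\sum_{i\le t}\Phi_\ell(x_i)-T\Big\|\le e^{-10\ell L}\Big]\le e^{-t\kappa}\tag{6.1}$$
*holds in each of these cases:*

*(a) $\ell\ge2$, $\ t\le\min\{P,(h/(10^6\ell^4L^2))^{\ell-1}\}$ and $\kappa=h/(500\ell)$;*

*(b) $\ell=2J$ and $\kappa=h-500J^3L^2t^{1/J}$.*

Part (a) adapts an idea of Ben-Eliezer, Hod and Lovett [5]. For the uniform distribution on $\mathbb F_2^n$, they fix some variables to obtain linear equations in the others. Our data has no independent coordinates. We instead fix a rounded random projection and extract a well-conditioned subsystem.

The third step takes a Gaussian polynomial $Z$. Inequality (6.1) bounds the $2t$-th moment of the correlation between $e^{i\omega Z}$ and any fixed function. A union bound then handles the whole dictionary. This parallels the proofs that random polynomials over $\mathbb F_2$ are randomness extractors [3, 10]. Periodic links are too complex for the concept class, so we pass to a fixed bump function by averaging over its bias. A related use of shifts appears in [22].

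**Lemma 6.5** (hard target). *Suppose (6.1) holds with $1\le t\le100P$ and $1\le\kappa\le h$. Let $\varepsilon\in(0,1]$ and*
$$\beta=\varepsilon+e^{-\kappa/2}(3/\varepsilon)^{P/(2t)} .$$
*There are $\mathcal F,\mathcal G$ of the form, normalization and complexity stated in Theorem 1 such that, for all $\alpha\in(0,1)$ and all $f$,*
$$\|\mathcal H-f\|\ge0.98\alpha-e^{O(\ell L)}\beta\,(1+\|f\|_{\mathcal U}).$$

## 7 Overview of Theorem 2 and 3

**Theorem 2** (restated). *Let $\ell\ge1$, $C\ge d$ and $1\le h\le d/20$. There is a $(1/4,h)$-spread distribution with the following property. Every target of size at most $C$, with $k=1$ and $\mathcal F$ a polynomial of degree at most $\ell$ on the sphere, is approximated to risk $C^{-4}$ by a two-layer ReLU network of width and weights at most*
$$C^{O(1)}\exp\Big(O\Big(\min\Big\{h,\ \frac{(9h)^\ell\ln C}d\Big\}\Big)\Big).$$

**Theorem 3** (restated). *There is an absolute constant $K$ such that the following holds for all large $d$, all $a\in[1,\ln d]$ and $C=d^a$. There is a $(1/4,d^{1/(Ka)}/16)$-spread distribution on which every target of size at most $C$ is approximated to risk $C^{-4}$ by a two-layer ReLU network of width and weights $C^{O(1)}$.*

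In both theorems the distribution depends on the budget $C$ but not on the target. When $\alpha\ge1/C$, the risk is at most $\alpha^4$.

**Proof Overview.** The entropy comes from a uniform $u\in\{\pm1\}^m$. We store monomials of $u$ in additional coordinates. These are too small to affect a target of size $C$, but a network with larger weights can read them.

For Theorem 2, there are about $m^\ell$ monomials and only $d$ coordinates. We store about $m^\ell/d$ monomials in each coordinate, as digits of one number. A single inner product then contains $\mathcal F$ as its middle digit. This is the classical Kronecker substitution.

For Theorem 3, we place copies of the cube in many nearly orthogonal subspaces. On most copies, the argument of each activation barely varies. Thus $\mathcal F$ is close to a low-degree polynomial on each of these copies.

**Corollary 7.1.** *There is a constant $c>0$ such that the following holds for large $d$, $r\in[1/d,1/4]$ and $\ln^{11}d\le h\le d^c$.*

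- *On every $(r,h)$-spread distribution, some target of size $d^{O(\ln d/\ln h)}$ is learned by ResNet to risk $\alpha^{3.9}$ in time $d^{O(\ln d/\ln h)}$. Two-layer ReLU networks need norm $e^{\Omega(h/\ln d)}$ to get below risk $0.9\alpha^2$ on it.*
- *For some $C=d^{\Omega(\ln d/\ln h)}$ and some $(r,h)$-spread distribution, every target of size $C$ has a two-layer approximation with risk $C^{-4}$ and with width and weights $C^{O(1)}$.*

*Proof.* Take $P=d+1$ and $\ell=\lceil3L/\ln h\rceil+1$ in Theorem 1(a). For large $d$ we have $\ell\le L\le3\ln d$ and $K\ell^4L^2\le h^{2/3}$. Hence $\lambda=h/(K\ell)\ge K\ell L$. For the second item, take $a=\ln d/(K\ln(16h))$ in Theorem 3. □

**What remains open.** The exponents in Theorems 1 and 2 differ by logarithmic factors. We do not know whether Theorem 1 holds for width alone, with unrestricted output weights. Our hard targets use a polynomially large $\mathcal F$, which Concept 2 of [1] allows and its normalized Concept 1 does not. Finally, [1] also asks about three-layer fully connected networks. These can approximate our targets, so a separation from them would have to depend on the training algorithm.

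# Appendix: Complete Proofs

Appendix A collects elementary facts. Appendix B proves Theorem 1, and Appendix C proves Theorems 2 and 3.

## A Complexity and Approximation Facts

**Fact A.1.** *In a target of size $C$, the maps $\mathcal F$ and $\mathcal G$ are $C^3$-Lipschitz, and their values at $z$ have norm at most $C^3\|(z,1)\|$.*

*Proof.* On $[-1,1]$ we have $|\varphi|+|\varphi'|\le\mathfrak C_{\mathfrak s}$. The derivative of $z\mapsto(z,1)/\|(z,1)\|$ has norm at most $1/\|(z,1)\|$. So each unit is $C$-Lipschitz and bounded by $C\|(z,1)\|$. Each map has at most $C^2$ units. □

**Fact A.2.** *If the entries of $M$ are bounded by $B$, then on the sphere $\langle M,\Phi_\ell(x)\rangle$ is a sum of $(2d+2)^\ell$ units with $\mathfrak C_{\mathfrak s}\le e^{O(\ell)}B$ and $\mathfrak C_\alpha\le e^{O(\ell)}B/\alpha$.*

*Proof.* For coordinates $y_1,\dots,y_\ell$ of $(x,1)$, polarization gives
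$$\prod_jy_j=\frac1{2^\ell\ell!}\sum_{s\in\{\pm1\}^\ell}\Big(\prod_js_j\Big)\Big(\sum_js_jy_j\Big)^\ell.$$
Each term is $c\langle w,(x,1)\rangle^\ell$ with $\|w\|=1$ and $|c|\le e^\ell$. Recall that $\|(x,1)\|=\sqrt2$. For odd $\ell$, the term is a unit with $\varphi(t)=c2^{\ell/2}t^\ell$, $w_1=w$ and $w_2=e_{d+1}$. For even $\ell$, take $\varphi(t)=c2^{(\ell-1)/2}t^{\ell-1}$ and $w_1=w_2=w$. The bound on $\mathfrak C_\alpha$ uses $(y/i)^i\le e^y$ for $y\ge0$. □

**Fact A.3.** *Let $g$ be a function on the integers of $[-N,N]$, bounded by $B$. Then $g$ is a combination of $2N+1$ functions $\sigma(t-j)$, with $|j|\le N+1$ and coefficients bounded by $4B$.*

*Proof.* Extend $g$ by zero to the left, and use $\sum_{j=-N-1}^{N-1}(g(j+1)-2g(j)+g(j-1))\sigma(t-j)$. □

**Fact A.4.** *Let $B\ge2$. Every $B$-Lipschitz function $[-1,1]^4\to[-B,B]$ is uniformly within $1/B$ of a two-layer ReLU network of width and weights $B^{O(1)}$.*

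*Proof.* Extend the function periodically by reflection, and convolve with the product Fejér kernel of order $N=O(B^3)$. The error is $O(B\ln N/N)\le1/(2B)$. The result is a sum of $O(N^4)$ cosines of affine forms, with amplitudes $O(B)$ and frequencies $O(N)$. Replace each cosine by its piecewise linear interpolant on a grid of mesh $B^{-O(1)}$, and apply Fact A.3 after rescaling. □

## B Theorem 1 Proof Details

### B.1 Proof of Lemma 6.3

It suffices to bound the size of a nonempty $\rho$-separated subset. Round its coordinates toward zero to multiples of $\delta$, and call the resulting set $S$. It lies in the unit ball. Any two rounded points differ in some coordinate by at least $\rho/\sqrt n-2\delta\ge\rho/(2\sqrt n)$, so no points merge. Also,
$$\operatorname{dist}(\Phi_J(x),V)\le\delta+3^{J-1}\sqrt n\,\delta\le3^J\sqrt n\,\delta\qquad(x\in S).\tag{B.1}$$

A *split* is a triple $(i,a,b)$, where $i\in[n]$ and $a,b$ are grid values in $[-1,1]$ with $b-a\ge\rho/(2\sqrt n)$. There are at most $Q=9n/\delta^2$ splits. A *cube* is a set of splits with distinct coordinates. A point set *realizes* a cube if, for every choice of one of the two values in each split, it has a point with those coordinate values. Subsets of realized cubes are realized.

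**Realized cubes are small.** Let $v=\lceil2Js^{1/J}\rceil\le3Js^{1/J}$. Suppose $S$ realizes a cube with $v$ splits, using points $x^\xi$ for $\xi\in\{\pm1\}^v$.

For a split $(i,a,b)$, the affine function $(2x_i-a-b)/(b-a)$ has coefficient norm at most $6\sqrt n/\rho$. At $x^\xi$ it returns the corresponding sign of $\xi$. Hence every parity of $J$ signs can be written as $\langle w,\Phi_J(x^\xi)\rangle$ with $\|w\|\le(6\sqrt n/\rho)^J$.

By (B.1), replacing $\Phi_J(x^\xi)$ with its projection onto $V$ changes this value by at most $(18n/\rho)^J\delta\le1/2$. The resulting functions of $\xi$ lie in one space of dimension at most $s$. So $\binom vJ$ orthonormal functions on $\{\pm1\}^v$ are each within $1/2$ of this space. Bessel's inequality gives
$$s\ge\tfrac34\tbinom vJ\ge\tfrac34(v/J)^J\ge\tfrac32s,$$
a contradiction. Therefore $S$ realizes at most $\sum_{i<v}Q^i\le Q^v$ cubes.

**Large sets realize many cubes.** We show by induction that every $S'\subseteq S$ with $|S'|\ge(3Q)^j$ realizes at least $2^j$ cubes. For $j=0$, take the empty cube.

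For $j\ge1$, form at least $|S'|/3$ disjoint pairs of points. Each pair has a coordinate on which its two values form a split. Some split $(i,a,b)$ occurs for at least $(3Q)^{j-1}$ pairs. So each of the sets $S'_a=\{x\in S':x_i=a\}$ and $S'_b=\{x\in S':x_i=b\}$ realizes at least $2^{j-1}$ cubes, none using coordinate $i$.

A cube realized by either set is realized by $S'$. A cube realized by both gives one more, by adding the split $(i,a,b)$. The total is at least $2^j$.

Combining the two bounds, and using $3Q\le\delta^{-3}$,
$$\ln|S|\le(v\log_2Q+1)\ln(3Q)\le2v\ln^2(3Q)\le54Js^{1/J}\ln^2(1/\delta).\qquad\square$$

### B.2 Proof of Lemma 6.4

Write $\eta=e^{-10\ell L}$ and fix $T$.

**Part (b).** View $\Phi_{2J}(x)$ as the matrix $\Phi_J(x)\Phi_J(x)^\top$. If the event in (6.1) is nonempty, fix one tuple $(y_i)$ in it, and let $V=\operatorname{span}\{\Phi_J(y_i)\}$. For any tuple $(x_i)$ in the event and any unit vector $w\perp V$,
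$$\sum_i\langle w,\Phi_J(x_i)\rangle^2=w^\top\Big(\sum_i\Phi_{2J}(x_i)-\sum_i\Phi_{2J}(y_i)\Big)w\le2\eta .$$
So every $\Phi_J(x_i)$ is within $\sqrt{2\eta}\le e^{-3JL}\le(r/(50d))^J$ of $V$. By Lemma 6.3, each $x_i$ lies in a fixed set of mass at most $\exp(500J^3L^2t^{1/J}-h)$. Independence finishes this part.

**Part (a).** Since $t\ge1$, we have $h\ge10^6\ell^4L^2$. Put
$$J=\ell-1,\qquad n=\Big\lfloor\frac h{30\ell L}\Big\rfloor,\qquad\rho=e^{-3L},\qquad\delta=e^{-6\ell L}.$$
Then $h/(60\ell L)\le n\le d$.

*Step 1: a projection that keeps some entropy.* Let $\Gamma$ be an $n\times d$ standard Gaussian matrix. If $\|x-x'\|>r$, then bounding each coordinate separately gives
$$\Pr_\Gamma[\|\Gamma(x-x')\|\le re^{-L}]\le e^{-nL}.$$
For independent $x,x'\sim\mathcal D$, the same event therefore has probability at most $e^{-h}+e^{-nL}\le2e^{-nL}$. Also $\mathbb E\|\Gamma\|_F^2\le d^2$. By Markov's inequality, we can fix $\Gamma$ with $\|\Gamma\|_F\le2d$ for which the probability over $x,x'$ is at most $4e^{-nL}$.

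Let $A=\Gamma/(2d)$, which is a contraction. Since $4d\rho\le re^{-L}$, every ball of radius $\rho$ contains $Ax$ with probability at most $2e^{-nL/2}$.

We have $\delta\le e^{-6JL}\le(\rho/(50n))^J$. So Lemma 6.3 shows that, for every subspace $V$ of dimension at most $t$,
$$\Pr[\operatorname{dist}(\Phi_J(Ax),V)\le\delta]\le2\exp\Big(-\frac{nL}2+2000\ell^3L^2t^{1/J}\Big)\le e^{-h/(200\ell)}.\tag{B.2}$$
The last step uses $nL/2\ge h/(120\ell)$ and $2000\ell^3L^2t^{1/J}\le h/(500\ell)$.

*Step 2: a linear system.* Fix an $\eta$-net of the unit ball of $\mathbb R^n$ with at most $(3/\eta)^n\le e^{h/2}$ points. Let $y_i$ be the net point nearest to $Ax_i$, with ties broken by a fixed rule. Put $v_i=\Phi_J(y_i)$.

The linear map taking $\Phi_\ell(x)$ to $x\,\Phi_J(Ax)^\top$ is a tensor product of contractions. Let $T'$ be the image of $T$. The event in (6.1) implies
$$\Big\|\sum_ix_iv_i^\top-T'\Big\|\le(1+t3^J)\eta\le r\delta/2,\tag{B.3}$$
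where we used $t\le P=re^L$.

Choose $I\subseteq[t]$ to maximize $\operatorname{vol}(v_i:i\in I)/(\delta/2)^{|I|}$. Here vol is the volume of the spanned parallelepiped, and the empty set has volume $1$. Comparing $I$ with the sets obtained by adding or removing one index gives:

1. for $i\notin I$, the vector $v_i$ is within $\delta/2$ of $\operatorname{span}\{v_j:j\in I\}$;
2. for $i\in I$, the vector $v_i$ is at distance at least $\delta/2$ from $\operatorname{span}\{v_j:j\in I\setminus\{i\}\}$.

*Step 3: small $I$.* Fix a set $I$ with $|I|\le t/2$, and condition on $(x_j)_{j\in I}$. This fixes $V=\operatorname{span}\{v_j:j\in I\}$. Property 1 forces
$$\operatorname{dist}(\Phi_J(Ax_i),V)\le\delta/2+3^J\eta\le\delta\qquad\text{for all }i\notin I.$$
By (B.2), this has probability at most $e^{-th/(400\ell)}$.

*Step 4: large $I$.* Fix a set $I$ with $|I|>t/2$, and condition on $(x_j)_{j\notin I}$. This fixes $T''=T'-\sum_{j\notin I}x_jv_j^\top$. We take a union bound over the at most $e^{h|I|/2}$ values of $(y_i)_{i\in I}$ that satisfy property 2.

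For each such value there are vectors $w_i$, with $\|w_i\|\le2/\delta$, such that $\langle w_i,v_j\rangle=\mathbb 1[i=j]$ for $i,j\in I$. Multiplying (B.3) by $w_i$ gives $\|x_i-T''w_i\|\le r$. So each $x_i$ with $i\in I$ lies in a prescribed ball of radius $r$, which has probability at most $e^{-h|I|}$. The union bound is at most $e^{-h|I|/2}\le e^{-th/4}$.

Summing over $I$, the probability in (6.1) is at most $2^te^{-th/(400\ell)}\le e^{-th/(500\ell)}$. □

### B.3 Proof of Lemma 6.5

Let $M$ be a tensor with independent standard Gaussian entries, and set
$$\omega_0=10^{-5},\qquad R=\sqrt{2t\kappa}\,e^{10\ell L}/\omega_0,\qquad Z(x)=R\langle M,\Phi_\ell(x)\rangle .$$
Note that $1\le R\le e^{O(\ell L)}$.

**Moments.** Fix a function $u$ with $|u|\le1$ and a frequency $|\omega|\ge\omega_0$. Let $X_u(\omega)=\mathbb E_x[u(x)e^{i\omega Z(x)}]$. For $2t$ independent samples, put $\Delta=\sum_{j\le t}\Phi_\ell(x_j)-\sum_{j\le t}\Phi_\ell(x_j')$. Expanding the power and integrating over $M$ gives
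$$\mathbb E_M|X_u(\omega)|^{2t}\le\mathbb E\,e^{-\omega^2R^2\|\Delta\|^2/2}\le\Pr[\|\Delta\|\le e^{-10\ell L}]+e^{-t\kappa}\le2e^{-t\kappa}.$$
The last step is (6.1), conditioned on the $x_j'$.

Let $\mathcal N$ consist of an $\varepsilon$-net of $\mathcal U$ and the $(d+1)^\ell$ coordinates of $\Phi_\ell$. Put $S(\omega)=\varepsilon+\max_{u\in\mathcal N}|X_u(\omega)|$. Then $|X_u(\omega)|\le S(\omega)$ for all $u\in\mathcal U\cup\mathcal N$, and
$$\mathbb E_MS(\omega)\le\varepsilon+(2|\mathcal N|e^{-t\kappa})^{1/(2t)}\le2(d+1)^\ell\beta .$$

**The link function.** Let $g(z)=(1+z^2)^{-3/2}$. This is a unit, with $\varphi(t)=t^3$ and $w_1=w_2=(0,1)$. We have $\int g=2$, so $|\hat g|\le2$. Also $\hat g$ is integrable, because $g''$ is.

Write $g=g_{\rm lo}+g_{\rm hi}$, where $g_{\rm lo}$ contains the frequencies $|\omega|<\omega_0$. Both parts are real. Plancherel's theorem gives $\int g_{\rm lo}^2\le4\omega_0/\pi$. By Fourier inversion, for every $b\in\mathbb R$ and $u\in\mathcal U\cup\mathcal N$,
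$$|\langle u,g_{\rm hi}(Z-b)\rangle|\le Y:=\frac1{2\pi}\int_{|\omega|\ge\omega_0}|\hat g(\omega)|S(\omega)\,d\omega .\tag{B.4}$$

Let $B=10R(d+1)^\ell$, and let $\|M\|_1$ be the sum of the absolute entries of $M$. By Markov's inequality, with probability at least $0.8$ we have both $R\|M\|_1\le B$ and $Y\le e^{O(\ell L)}\beta$. Fix such an $M$. Then $|Z|\le B$ on the sphere.

**The bias.** We have $\int_{-2}^2g^2\ge3\pi/8-2\int_2^\infty z^{-6}dz\ge1$. Therefore
$$\int_{-B-2}^{B+2}\Big(\|g(Z-b)\|^2-10^4\|g_{\rm lo}(Z-b)\|^2\Big)db\ge1-10^4\cdot\frac{4\omega_0}\pi\ge\frac12 .$$
Choose $b$ in this interval where the integrand is at least $1/(12B)$. Define
$$\mathcal F=Z-b,\qquad\nu=1/\|g(\mathcal F)\|\le\sqrt{12B},\qquad\mathcal G=\nu g,\qquad\Theta=\nu g_{\rm hi}(\mathcal F).$$
Then $\|\mathcal G(\mathcal F)\|=1$ and $\|\Theta-\mathcal G(\mathcal F)\|\le0.01$.

The constant function is a coordinate of $\Phi_\ell$. So $\mathcal F$ is a combination of these coordinates with absolute coefficient sum at most $4B$. Fact A.2 and the bound on $\nu$ give the claimed size and complexities. Finally, (B.4) gives
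$$1.01\|\mathcal H-f\|\ge\langle\mathcal H-f,\Theta\rangle\ge0.99\alpha-\nu Y(4B+\|f\|_{\mathcal U}).$$
Since $\nu,B\le e^{O(\ell L)}$, the lemma follows. □

### B.4 Proof of Theorem 1

It suffices to make the error term of Lemma 6.5 at most $0.02\alpha_0$, because $0.96^2>0.9$.

**Part (a).** Take $K\ge10^6$ and put $h_0=h/(10^6\ell^4L^2)$. If $h_0<1$, then $\lambda\le h/P<L$, contrary to the hypothesis. So $t=\min\{P,\lfloor h_0^{\ell-1}\rfloor\}\ge1$, and Lemma 6.4(a) applies with $\kappa=h/(500\ell)$. Let
$$\mu=\frac{t\kappa}{2P}\ge\frac h{2000\ell}\min\{1,h_0^{\ell-1}/P\}\ge8\lambda,\qquad\varepsilon=3e^{-\mu}.$$
Since $\mu\le\kappa/2$, we get $\beta=3e^{-\mu}+e^{-\kappa/4}\le4e^{-4\lambda}$. For $\|f\|_{\mathcal U}\le e^\lambda$, the error term is at most $e^{O(\ell L)-3\lambda}$. This is below $0.02e^{-\lambda}$ when $K$ is large.

**Part (b).** Take $t=100P$ and $\varepsilon=3e^{-h/2}$. For large $K$, Lemma 6.4(b) gives $\kappa\ge0.999h$. Hence
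$$\beta\le3e^{-h/2}+e^{-0.4995h+h/400}\le4e^{-0.497h}.$$
The error term is at most $e^{O(\ell L)-0.007h}\le0.02e^{-h/1000}$. □

## C Theorem 2 and Theorem 3 Proof Details

Both constructions use a uniform $u\in\{\pm1\}^m$. In both, any two support points satisfy
$$\|x-x'\|^2\ge d_H(u,u')/m,\tag{C.1}$$
where $d_H$ is the Hamming distance. Two support points in one ball of radius $1/4$ then have $d_H(u,u')\le m/4$. By Hoeffding's inequality, the distribution is $(1/4,m/8)$-spread.

### C.1 Proof of Theorem 2

Let $m=\lceil8h\rceil\le9h\le d/2$, and let $\tau=C^{-K_1}$ for a large constant $K_1$. We will choose an integer $N$ and an encoding $\Psi(u)\in\mathbb Z^{d-m}$ with $\|\Psi(u)\|\le N$. Set
$$z(u)=\frac{\tau\Psi(u)}N,\qquad x(u)=\Big(\sqrt{1-\|z(u)\|^2}\,\frac u{\sqrt m},\ z(u)\Big),\qquad\bar x(u)=\Big(\frac u{\sqrt m},0\Big).$$
The inputs $x(u)$ are unit vectors satisfying (C.1), and $\|x(u)-\bar x(u)\|\le2\tau$.

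It suffices to find, for each target, an integer vector $w$ with $\|w\|\le N$ such that $\langle w,\Psi(u)\rangle$ determines $\mathcal F(\bar x(u))$ up to error $\tau$. By Fact A.1, it then determines $\mathcal H(x(u))$ up to error $C^{O(1)}\tau\le C^{-2}$. This integer lies in $[-N^2,N^2]$, and it is a linear form in $x(u)$ with coefficients at most $N^2/\tau$. Fact A.3 gives a network of width and weights $(CN)^{O(1)}$.

We use the better of the following two encodings.

**First encoding.** Let $\Psi(u)=(\sum_{i=1}^m2^iu_i,0,\dots,0)$ and $w=e_1$. The inner product determines $u$, and we can take $N=2^{m+1}=e^{O(h)}$.

**Second encoding.** We may assume $m^\ell\le d^2$, since otherwise the minimum in the theorem is $h$. There are $n\le m^\ell+1$ multilinear monomials in $u$ of degree at most $\ell$. Arrange them in an array $\chi_{j,i}(u)$, padded with zeros, where
$$j\in[d-m],\qquad0\le i<s,\qquad s=\lceil n/(d-m)\rceil=O(1+m^\ell/d).$$

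The function $\mathcal F(\bar x(u))$ has degree at most $\ell$, and its Fourier coefficients are at most $2C^3$. Rounding them gives integers $c_{j,i}$ with
$$\Big|\mathcal F(\bar x(u))-\frac\tau n\sum_{j,i}c_{j,i}\chi_{j,i}(u)\Big|\le\tau,\qquad\sum_{j,i}|c_{j,i}|<Q/2 .$$
Here $Q=C^{O(1)}$ is an integer that does not depend on the target. Define
$$\Psi_j(u)=\sum_iQ^i\chi_{j,i}(u),\qquad w_j=\sum_iQ^{s-1-i}c_{j,i}.$$

Then $\langle w,\Psi(u)\rangle=\sum_{b=0}^{2s-2}Q^b\gamma_b$ for integers $\gamma_b$. Each $c_{j,i}$ appears at most once in each $\gamma_b$, so $|\gamma_b|<Q/2$. An expansion with such digits is unique. Its middle digit is $\gamma_{s-1}=\sum_{j,i}c_{j,i}\chi_{j,i}(u)$, as required. We can take $N=dQ^s=C^{O(1+m^\ell/d)}$. □

### C.2 Proof of Theorem 3

Let $K_1$ be a large constant, and put
$$J=\lceil K_1a\rceil,\qquad\tau=d^{-J/20}\le C^{-K_1/20},\qquad m=\lfloor d^{1/(5J)}\rfloor,\qquad\eta=d^{-1/5}.$$
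We take $d$ large in terms of $K_1$. In particular, $4^J\le C$.

**The distribution.** Choose a prime $q\in[d^{1/4},2d^{1/4}]$. We use the Reed–Solomon code. For each polynomial of degree below $J$ over $\mathbb F_q$, let $c\in\mathbb R^{q^2}$ be the indicator of its graph, scaled to norm $1$. There are $q^J=C^{O(1)}$ such codewords. Distinct codewords satisfy $0\le\langle c,c'\rangle\le J/q\le\eta$.

Let $\bar u=(u/\sqrt m,1)/\sqrt2$. Let $\Psi(u)$ list all multilinear monomials in $u$ of degree at most $2J$, scaled to norm $1$. For independent uniform $c$ and $u$, set
$$x=\big(\sqrt{1-\tau^2}\,c\otimes\bar u,\ \tau\Psi(u)\big),\qquad\bar x=(c\otimes\bar u,\ 0).$$
These are unit vectors of dimension at most $q^2(m+1)+m^{2J}+1\le d$, and we pad them with zeros. We have $\|x-\bar x\|\le2\tau$.

Since $\langle\bar u,\bar u'\rangle=1-d_H(u,u')/m\ge0$, condition (C.1) holds. The entropy is therefore at least $m/8\ge d^{1/(5J)}/16$.

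**Most activations barely vary.** Let $\|y\|\le1$, and suppose $N\ge1$ codewords satisfy $|\langle y,c\rangle|>\sqrt{2\eta}$. Their Gram matrix has operator norm at most $1+N\eta$. Hence $2\eta N<1+N\eta$, and $N\le1/\eta\le d$.

Consider a unit of $\mathcal F$, and write $w_1=(w,b)$. At $\bar x$, the argument of its activation is $t_0+\zeta$, where $t_0=b/\sqrt2$ and $\zeta=\langle w,\bar x\rangle/\sqrt2$. For fixed $u$, we have $\langle w,\bar x\rangle=\langle y,c\rangle$ for some $\|y\|\le1$.

Call $(c,u)$ *good* if $|\zeta|\le\sqrt\eta$ for all units of $\mathcal F$. There are at most $C^2$ units. So $(c,u)$ fails to be good with probability at most $C^2d/q^J\le C^3\tau$.

**Truncation.** Each activation is bounded by $C$ on the complex unit disc, and $|t_0|\le1/\sqrt2$. By Cauchy's estimate, its $j$-th Taylor coefficient at $t_0$ is at most $C4^j$. Keep the terms of degree below $J$. The truncation is always bounded by $C4^J\le C^2$. On good points its error is at most $2C(4\sqrt\eta)^J\le2C\tau$.

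Let $\widetilde{\mathcal F}(c,u)$ be $\mathcal F(\bar x)$ with all activations truncated, and let $\widetilde{\mathcal H}=\widetilde{\mathcal F}+\alpha\mathcal G(\widetilde{\mathcal F})$. Splitting into good and other points and using Fact A.1 gives
$$\|\widetilde{\mathcal H}-\mathcal H\|^2\le C^{O(1)}\tau,$$
where the exponent does not depend on $K_1$. Fix $K_1$ so that this is at most $C^{-4}/4$.

**The two-layer network.** Fix a codeword $c$, and a unit of $\mathcal G$ with activation $\varphi$ and vectors $v_1,v_2$. The three quantities
$$A_1=\langle v_1,(\widetilde{\mathcal F}(c,u),1)\rangle,\qquad A_2=\langle v_2,(\widetilde{\mathcal F}(c,u),1)\rangle,\qquad A_3=1+\|\widetilde{\mathcal F}(c,u)\|^2$$
are polynomials in $u$ of degree at most $2J$, bounded by $C^{O(1)}$. So each is a linear form in the block $\tau\Psi(u)$ of the input, with coefficients $C^{O(1)}$. On an input with codeword $c'$, the number $A_4=\langle c,c'\rangle$ is also a linear form, because $\bar u$ has a constant coordinate.

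Let clip denote projection onto $[-1,1]$, and consider
$$\varphi\Big(\operatorname{clip}\frac{A_1}{\sqrt{\max\{A_3,1\}}}\Big)\cdot A_2\cdot\sigma(2A_4-1).$$
When $c'=c$, this is the value of the unit at $\widetilde{\mathcal F}$. Otherwise it is zero. It is a $C^{O(1)}$-Lipschitz function of four linear forms, on a box of side $C^{O(1)}$ that contains their values. A coordinate of $\widetilde{\mathcal F}$ is handled in the same way, without the first factor.

Summing over codewords, units and outputs expresses $\widetilde{\mathcal H}$ through $C^{O(1)}$ such functions. Rescale each box to $[-1,1]^4$ and apply Fact A.4, with $B$ a large enough power of $C$. This gives a two-layer ReLU network of width and weights $C^{O(1)}$ that is within $C^{-2}/2$ of $\widetilde{\mathcal H}$ on the support. Its risk is at most $C^{-4}$. □
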